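\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Nt}{\widetilde N}

\title{The $k^{5/2}$ Sample Threshold of Scalar K-Means:\\ Pinning, Depinning, and the Limits of Low-Temperature Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K-Means on the line is regarded as easy. Run on a strictly log-concave density, Lloyd's algorithm converges to the optimal quantizer, and little more than $k$ observations determine $k$ nearly optimal centroids. We show that these two facts do not combine. For $n$ observations from a smooth positive density on an interval, with $k^{1+\zeta}\le n\le k^{4-\zeta}$, the behavior of the algorithm changes at $n\asymp k^{5/2}$. Below this threshold every smooth arrangement of the centroids is pinned. However long Lloyd's algorithm runs, the centroids keep the distribution they started with, and from the usual initializations the distortion stays a constant factor above the optimum for every nonuniform density. Above the threshold, the worst fixed point has relative excess distortion of order exactly $(k^{5/2}/n)^{4/3}$. All fixed points are therefore asymptotically optimal if and only if $n/k^{5/2}\to\infty$. Soft assignments at low temperature do not remove the obstruction. Softmax and Entmax iterations, and gradient descent on their objectives, are pinned under every decreasing schedule that starts below $\sigma^2=c/(k^2\log k)$ and $\sigma^2=c/k^2$, respectively. No margin condition is assumed.
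\end{abstract}

\section{Introduction}

K-Means was introduced as a method for designing scalar quantizers \citep{lloyd}. It is still used in that form, for instance to fit a codebook to the weights of a neural network \citep{han,cho}. This is also the case in which its theory looks most complete. For a strictly log-concave density $f$, Lloyd's algorithm run on $f$ has one fixed point and converges to it \citep{fleischer,kieffer}, and for large $k$ the optimal centroids are distributed in proportion to $f^{1/3}$ \citep{panter}. When the algorithm does get stuck, a standard remedy is to soften the assignments and lower a temperature \citep{rose}.

\citet{source} proved that Softmax and Entmax iterations follow Lloyd's as long as all observations keep a margin from the cluster boundaries, and left open what happens without one. In their experiments with $k\le10$, a positive temperature often led to a better fixed point, and annealing usually erased the initialization. A large codebook has almost no margin, and neither these results nor the population theory describe it. How many observations does K-Means need in order to forget its initialization, and does a low positive temperature reduce that number?

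We show that the number is $k^{5/2}$, with or without a low temperature. Sampling noise acts on the centroids like static friction, with strength
\begin{equation}
\beta:=\bigl(k^{5/2}/n\bigr)^{2/3}.
\label{eq:beta}
\end{equation}
A smooth arrangement of centroids whose imbalance is below a multiple of $\beta$ stays in place, and when $\beta$ is small no fixed point is farther than a multiple of $\beta$ from the optimum. Table~\ref{tab:summary} lists the statements.

\paragraph{Main contributions.}
\begin{enumerate}
\item[(i)] \emph{Hard trajectories.} For $n\le ck^{5/2}$, Lloyd's algorithm preserves any smooth initial distribution of the centroids for all time. Started at equally spaced points, at sample quantiles or at random observations, it is asymptotically suboptimal for every nonuniform density (Section~\ref{sec:hard}).
\item[(ii)] \emph{Soft trajectories.} From a smooth initialization, the same pinning holds for Softmax and Entmax responsibilities along every decreasing low-temperature schedule, however slow (Section~\ref{sec:soft}).
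\item[(iii)] \emph{Fixed points.} For $n\ge Ck^{5/2}$, the worst fixed point has relative excess distortion $\Theta(\beta^2)$. The two bounds match without logarithmic factors (Section~\ref{sec:fixed}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.2\linewidth}p{0.36\linewidth}p{0.34\linewidth}}
\toprule
Level & $n\le ck^{5/2}$ & $n\ge Ck^{5/2}$\\
\midrule
Global minimizer & excess $o(1)$ (Lemma~\ref{lem:distortion}) & excess $o(1)$ (Lemma~\ref{lem:distortion})\\
Lloyd's trajectory & keeps its initial profile (Thm.~\ref{thm:lloyd}) & ends within $O(\beta)$ of the optimal profile (Thm.~\ref{thm:depinning})\\
Soft trajectories & keep their initial profile at low temperature (Thm.~\ref{thm:annealing}) & the same bound after a final run of Lloyd's algorithm\\
Worst fixed point & excess $\Omega(1)$ (Thm.~\ref{thm:threshold}) & excess $\Theta(\beta^2)$ (Thm.~\ref{thm:threshold})\\
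\bottomrule
\end{tabular}
\caption{The results on the two sides of the threshold. The excess is the distortion divided by the optimal distortion, minus one.}
\label{tab:summary}
\end{table}

\paragraph{Organization of the Paper.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:setting} defines the algorithms and describes the centroids as a chain under tension. Sections~\ref{sec:traj} and~\ref{sec:fixed} treat the two sides of the threshold, and Section~\ref{sec:conclusions} concludes. The proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}
\label{sec:related}

\paragraph{Scalar quantization.}
The distortion of a fine quantizer with a given distribution of centroids was computed by \citet{bennett} and optimized by \citet{panter}. Uniqueness of the fixed point and convergence of Lloyd's algorithm under log-concavity go back to \citet{fleischer} and \citet{kieffer}. \citet{caglioti} study the population gradient flow as $k\to\infty$. For samples, \citet{pollard} proved consistency of the global minimizer and \citet{sabin} proved consistency of Lloyd's algorithm, both with $k$ fixed. These results do not say how $n$ must grow with $k$ for the algorithm to succeed.

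\paragraph{Poor fixed points of K-Means.}
Known sources of poor fixed points are constructed datasets \citep{nielsen}, a wrong allocation of centroids to separated clusters \citep{qian}, and high dimension with strong noise, where every nearly balanced partition can be a fixed point \citep{lederman}. None of these is present here. The data are one-dimensional, the population problem may have a unique fixed point, and every cluster contains a number of observations that grows as a power of $k$.

\paragraph{Soft assignments and annealing.}
Deterministic annealing is surveyed by \citet{rose}. Softmax assignments are used to learn quantizers by \citet{agustsson} and \citet{cho}, and the Entmax maps are due to \citet{peters}. \citet{source} compare both relaxations with K-Means. Their bounds on the objectives are uniform, while their trajectory theorems need a temperature below the smallest margin along Lloyd's path.

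\paragraph{Pinning in random media.}
Our picture comes from the physics of collective pinning \citep{larkin,fukuyama}, where a scaling argument predicts that an elastic chain in disorder of amplitude $a$ resists a force of order $a^{4/3}$. \citet{fyodorov} relate this force to the number of equilibria in a Gaussian model. Our comparison principle is a version of the no-passing rule of \citet{middleton}. \citet{dirr} prove pinning by constructing stationary supersolutions, and \citet{dondl} do so for disorder of mean zero by selecting favorable obstacles. We use both ideas.

\paragraph{Positioning.}
The scaling argument and the method of supersolutions are thus borrowed, and our upper bound uses the standard technique of chaining. What is new is the identification of this mechanism in K-Means and the proof of matching bounds for the actual hard iteration, together with pinning of the soft iterations under a temperature that changes with time.

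\section{Setting: Scalar K-Means and Its Relaxations}
\label{sec:setting}

\subsection{K-Means and Profiles}

Let $f$ be a positive $C^2$ density on $[0,1]$, and let $X_1,\dots,X_n$ be independent with density $f$. We fix $\zeta>0$ and let $k\to\infty$ with
\begin{equation}
k^{1+\zeta}\le n\le k^{4-\zeta}.
\label{eq:range}
\end{equation}
An event holds \emph{with overwhelming probability} if its complement has probability smaller than every power of $1/k$. Constants may depend on $f$, on $\zeta$ and on the parameters $K$ and $\alpha$ below, but not on $n$ or $k$.

A configuration is a vector $\mu$ with $0\le\mu_1<\dots<\mu_k\le1$. Its distortion and its excess are
\[
D(\mu)=\int_0^1\min_j(x-\mu_j)^2f(x)\,dx,\qquad \Exc(\mu)=\frac{D(\mu)}{\min D}-1 .
\]
The K-Means objective is $J(\mu)=\sum_i\min_j(X_i-\mu_j)^2$.

A \emph{profile} is a $C^2$ bijection $u$ of $[0,1]$ with $u'>0$. It defines the configuration $\mu^u_j=u((j-\frac12)/k)$. We write $\mathcal U_K$ for the profiles with $1/K\le u'\le K$ and $|u''|\le K$. The Bennett integral and the \emph{imbalance} of a profile are
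\[
B(u)=\frac1{12}\int_0^1f(u(t))\,u'(t)^3\,dt,\qquad
I(u)=\max_t\Bigl|\frac{d}{dt}\log\bigl(u'(t)f(u(t))^{1/3}\bigr)\Bigr| .
\]
Let $\bar h=\int_0^1f^{1/3}$. By Jensen's inequality $B(u)\ge\bar h^3/12$, with equality only for the profile $u^\star$ that satisfies $u'f(u)^{1/3}=\bar h$. This is also the only profile with zero imbalance.

\subsection{Hard, Softmax and Entmax Iterations}

For $\sigma>0$, the responsibilities $r_j(x;\mu)$ are computed from the logits $z_j=-(x-\mu_j)^2/(2\sigma^2)$. Softmax takes $r_j\propto e^{z_j}$. Entmax-$\alpha$, for a fixed $\alpha>1$, takes $r_j=[(\alpha-1)(z_j-z_0)]_+^{1/(\alpha-1)}$, with $z_0$ chosen so that $\sum_jr_j=1$. It gives no weight to a logit that lies at least $1/(\alpha-1)$ below the largest. For $\sigma=0$ each observation is assigned to a nearest centroid, with ties broken arbitrarily. The centroid map is
\[
T_{\sigma,j}(\mu)=\frac{\sum_ir_j(X_i;\mu)X_i}{\sum_ir_j(X_i;\mu)},
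\]
and a centroid without mass stays in place. We consider the iterations
\begin{equation}
\mu_j^{(t+1)}=\mu_j^{(t)}+\lambda_j^{(t)}\bigl(T_{\sigma_t,j}(\mu^{(t)})-\mu_j^{(t)}\bigr),\qquad 0\le\lambda_j^{(t)}\le1 .
\label{eq:iteration}
\end{equation}
With $\lambda\equiv1$ this is alternating minimization, and with $\sigma_t\equiv0$ in addition it is Lloyd's algorithm, which reaches a fixed point of $T_0$ in finitely many steps. The gradient of the relaxed objective in $\mu_j$ is $2(\mu_j-T_{\sigma,j})$ times the mass of cluster $j$. Hence \eqref{eq:iteration} also includes gradient descent with any step at most half the reciprocal of the largest mass.

\subsection{The Centroids as a Chain under Tension}
\label{sec:chain}

In this subsection and in the proofs we multiply all coordinates by $k$, so that typical gaps between centroids are of order one. The theorems are stated in the original coordinates, and $D$ and $J$ keep their original meaning. Put
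\[
m=n/k,\qquad \eps=m^{-1/3},\qquad \theta=k^2\sigma^2,\qquad \Lambda=\log k,\qquad \eta=\Lambda^3m^{-1/2}+k^{-1}.
\]
By \eqref{eq:range}, for large $k$,
\begin{equation}
\beta=k\eps^2,\qquad k\eps\ge k^{\zeta/3},\qquad \eta\le\eps k^{-\zeta/7}.
\label{eq:scales}
\end{equation}
Extend $\rho(x)=f(x/k)$ to $\mathbb R$ so that $\rho\asymp1$, $\rho'=O(k^{-1})$ and $\rho''=O(k^{-2})$.

Let $N$ be a Poisson process on $\mathbb R$ with intensity $m\rho$, and let $\Nt=N/m-\rho\,dx$. Given $N([0,k])=n$, its points in $[0,k]$ form the rescaled sample. This condition has probability of order $n^{-1/2}$, so statements that hold with overwhelming probability for $N$ transfer to the sample. Bernstein's inequality and a union bound over a grid of mesh $1/m$ show that the following event has overwhelming probability:
\[
\mathcal E=\Bigl\{|\Nt(\mathcal I)|\le\Lambda^2\bigl(\sqrt{|\mathcal I|/m}+1/m\bigr)\text{ for every interval }\mathcal I\subset[-k,3k]\Bigr\}.
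\]

Consider two centroids $x<y$ with gap $g=y-x$. Let $Q_{x,y}(z)$ be the responsibility of $y$ for $z$ when only these two compete. It is a nondecreasing function of $(z-x)^2-(z-y)^2$. The observations in the gap pull $x$ to the right and $y$ to the left, with strengths
\[
R(x,y)=\frac1m\int_{(x,y]}\bigl(1-Q_{x,y}(z)\bigr)(z-x)\,dN(z),\qquad
L(x,y)=\frac1m\int_{(x,y]}Q_{x,y}(z)(y-z)\,dN(z).
\]
The two \emph{pulls} are nearly equal, and we think of their common value as the tension of the gap. Their difference is $L-R=m^{-1}\int_{(x,y]}S_{x,y}\,dN$, where $S_{x,y}(z)=gQ_{x,y}(z)-(z-x)$. At $\theta=0$ this function is one period of a sawtooth. The treatment of ties changes a pull by $O(1/m)$, which is negligible in every estimate below. We write $\bar R$ and $\bar L$ for the means at deterministic endpoints.

\begin{lemma}[Pulls]
\label{lem:pulls}
Let $g$ range over a fixed compact subinterval of $(0,\infty)$, and let $0\le\theta\le\theta_0$ for a small constant $\theta_0$. There is a function $\Phi_\theta(g)=g^2/8+O(\theta^2)$, with $g/4-O(\theta^2)\le\partial_g\Phi_\theta\le g/4$ and with $\partial_\theta\Phi_\theta$ uniformly Lipschitz in $g$, such that the following hold.
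\begin{enumerate}
\item[(a)] Both $\bar R(x,y)$ and $\bar L(x,y)$ equal $\rho(x)\Phi_\theta(g)+O(1/k)$, and this relation may be differentiated once in $y$ or in $\theta$. At $\theta=0$, $\bar L-\bar R=\rho'(x)g^3/24+O(k^{-2})$.
\item[(b)] On $\mathcal E$, for endpoints in $[-k,3k]$ with $z-x=O(1)$, the quantities $R-\bar R$, $L-\bar L$ and $\int_{(x,z]}S_{x,y}\,d\Nt$ are $O(\Lambda^2m^{-1/2})$. They change by $O(\Lambda^2\sqrt{\delta/m})$ when $x,y,z,\theta$ change by at most $\delta\in[1/m,1]$.
\end{enumerate}
\end{lemma}

Distortion is measured most easily in the coordinate $\Psi(x)=\int_0^x\rho^{1/3}$, in which the optimal profile is equally spaced. For $1\le j<k$ let $g_j=\mu_{j+1}-\mu_j$ and $h_j=\Psi(\mu_{j+1})-\Psi(\mu_j)$. At the ends let $g_0=2\mu_1$, $g_k=2(k-\mu_k)$, $h_0=2\Psi(\mu_1)$ and $h_k=2(\Psi(k)-\Psi(\mu_k))$. If $\sum'$ gives the two end terms half weight, then $\sum'g_j=k$ and $\sum'h_j=k\bar h$.

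\begin{lemma}[Distortion]
\label{lem:distortion}
\begin{enumerate}
\item[(a)] If all gaps are $O(1)$, then $\Exc(\mu)=\Theta\bigl(k^{-1}\sum'(h_j-\bar h)^2\bigr)+O(k^{-2})$.
\item[(b)] If $u$ is fixed and $\|\mu-\mu^u\|_\infty\to0$ in the original coordinates, then $\Exc(\mu)\ge12B(u)/\bar h^3-1-o(1)$.
\item[(c)] With overwhelming probability, every global minimizer of $J$ has excess $o(1)$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) are forms of the classical high-resolution formulas. Part (c) shows that the losses found below are caused by the iterations and not by a lack of information. On the line the global minimizer can even be computed by dynamic programming \citep{wu}.

\section{Trajectories: Pinning below the Threshold}
\label{sec:traj}

The exponent can be anticipated by a heuristic. Each gap changes the tension by a random amount of order $m^{-1/2}$. Over $l$ gaps these changes displace the chain by about $l^{3/2}m^{-1/2}$, which is one full gap when $l=m^{1/3}$. On that scale the chain can take substantially different positions relative to the data, and it can select one in which the accumulated noise, of order $(l/m)^{1/2}$, has a prescribed sign. It can therefore resist a force $m^{-2/3}$ per centroid. A profile exerts a force of order $I(u)/k$ per centroid, and the two balance when $I(u)\asymp\beta$.

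\subsection{Lloyd's Algorithm}
\label{sec:hard}

\begin{theorem}[Pinning of Lloyd's trajectory]
\label{thm:lloyd}
For every $K$ there are $c,C>0$ with the following property. Let $u\in\mathcal U_K$, possibly depending on $n$ and $k$, satisfy $I(u)\le c\beta$. With overwhelming probability, Lloyd's iterates from every initial configuration satisfy
\[
\sup_{t\ge0}\|\mu^{(t)}-\mu^u\|_\infty\le C\|\mu^{(0)}-\mu^u\|_\infty+\frac{(\log k)^8}{k}.
\]
\end{theorem}

In words, a run started on the profile never moves a centroid by more than a polylogarithmic number of gaps. When $n/k^{5/2}$ is small enough, every profile of $\mathcal U_K$ satisfies the hypothesis. This covers the three initializations compared by \citet{han}.

\begin{corollary}[Standard initializations]
\label{cor:standard}
There is $c>0$ such that, for $n\le ck^{5/2}$ and with probability tending to one, every iterate of Lloyd's algorithm satisfies
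\[
\frac{D(\mu^{(t)})}{\min D}\ge
\begin{cases}
\bar h^{-3}-o(1)&\text{from equally spaced centroids,}\\[2pt]
\bar h^{-3}\int_0^1f(x)^{-1}dx-o(1)&\text{from sample quantiles or $k$ random observations.}
\end{cases}
\]
Both constants exceed one unless $f$ is uniform.
\end{corollary}

\subsection{Annealing with Softmax and Entmax}
\label{sec:soft}

\begin{theorem}[Pinning along every low-temperature schedule]
\label{thm:annealing}
For every $K$ there is $c>0$ with the following property. Let $n\le ck^{5/2}$ and $u\in\mathcal U_K$. With overwhelming probability, every run of \eqref{eq:iteration} with $\|\mu^{(0)}-\mu^u\|_\infty\le c/k$, with $\sigma_0\ge\sigma_1\ge\dots\ge0$, and with
\[
\sigma_0^2\le\frac{c}{k^2\log k}\quad\text{(Softmax)}\qquad\text{or}\qquad\sigma_0^2\le\frac{c}{k^2}\quad\text{(Entmax-$\alpha$)}
\]
satisfies $\sup_t\|\mu^{(t)}-\mu^u\|_\infty\le k^{-1/3}$. In particular, for fixed $u\ne u^\star$, the excess stays bounded away from zero along the whole run.
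\end{theorem}

The schedule and the step sizes may depend on the data. The two temperature ranges have a natural meaning. \citet{source} show that the Softmax and Entmax-1.5 objectives are within $2n\sigma^2\log k$ and $\frac83n\sigma^2$ of $J$. Since $\min J\asymp n/k^2$, Theorem~\ref{thm:annealing} covers every temperature at which those bounds guarantee a sufficiently small relative error.

\subsection{Barriers}

Both theorems rest on one construction. Put $s=m^{-0.69}$ and $H=\lceil\Lambda^7\rceil$. In rescaled coordinates, the profile prescribes the gap $\gamma(x)=u'(u^{-1}(x/k))$ at $x\in[0,k]$. Extend $\gamma$ continuously so that $\gamma\rho^{1/3}$ is constant on each side of $[0,k]$. Let $\tau(x)=\frac12+\int_0^xdz/\gamma(z)$ and $U=\tau^{-1}$, so that $U(j)=k\mu_j^u$.

A \emph{barrier} at temperature $\theta$ is a sequence $0<\nu_1<\dots<\nu_{j_*}$, with $j_*\le k$, in which only the last term exceeds $k$ and
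\begin{equation}
R(\nu_j,\nu_{j+1})-L(\nu_{j-1},\nu_j)\le-s/2\qquad(1\le j<j_*).
\label{eq:barrier}
\end{equation}
For $j=1$ the left pull is read as $m^{-1}\int_{[0,\nu_1]}(\nu_1-z)\,dN$. Every centroid of a barrier is pulled to the left, and we will see that the iterates cannot cross it.

\begin{proposition}[Barriers near every shift of the profile]
\label{prop:barrier}
There are $c,\theta_0>0$ such that the following holds for $u\in\mathcal U_K$. Assume either \textup{(H1)} $\theta=0$ and $I(u)\le c\beta$, or \textup{(H2)} $\theta\le\theta_0$ and $n\le ck^{5/2}$. Let $d\in\{1,\dots,k\}$. With overwhelming probability, uniformly in these parameters, there is a sequence with
\[
U(j+d)\le\nu_j\le U(j+d+H)\qquad(j\le j_*)
\]
that is a barrier at every temperature $\theta'\in[0,\theta_0]$ with $|\theta'-\theta|\le m^{-2/5}$.
\end{proposition}

\section{Fixed Points: Depinning and the Sharp Threshold}
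\label{sec:fixed}

The friction that produces the barriers is, up to a constant, the most that the sample can supply.

\begin{theorem}[Depinning]
\label{thm:depinning}
There is $C$ such that, for $n\ge Ck^{5/2}$ and with overwhelming probability, every fixed point $\mu$ of $T_0$ satisfies
\[
\|\mu-\mu^{u^\star}\|_\infty\le C\beta\qquad\text{and}\qquad\Exc(\mu)\le C\beta^2 .
\]
\end{theorem}

The theorem needs no log-concavity. Adding up the absolute errors of the $k$ cluster means would require $n\gg k^3$. The improvement comes from cancellation along the chain, which has to be proved for all fixed points at once. Together with Theorem~\ref{thm:lloyd}, it gives the main result.

\begin{theorem}[The $k^{5/2}$ threshold]
\label{thm:threshold}
Let $\Exc_{\max}$ be the supremum of the excess over the fixed points of Lloyd's algorithm. There are $c,C>0$ such that, with overwhelming probability,
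\[
\Exc_{\max}\ge c\min\Bigl\{1,\bigl(k^{5/2}/n\bigr)^{4/3}\Bigr\},
\qquad\text{and}\qquad
\Exc_{\max}\le C\bigl(k^{5/2}/n\bigr)^{4/3}\quad\text{if }n\ge Ck^{5/2}.
\]
Consequently, $\Exc_{\max}\to0$ in probability if and only if $n/k^{5/2}\to\infty$. If $n/k^{5/2}\to0$, then $\Exc_{\max}\to\infty$ in probability.
\end{theorem}

\section{Conclusions}
\label{sec:conclusions}

For a large scalar codebook, estimation and local optimization need different amounts of data. The global minimizer of $J$ is nearly optimal with $k^{1+\zeta}$ observations, whereas Lloyd's algorithm needs $k^{5/2}$ to correct the distribution of its initial centroids. The obstruction involves $(n/k)^{1/3}$ centroids acting together, and softening the individual boundaries does not remove it.

Three questions are left open. The first is the behavior at higher temperatures. Theorem~\ref{thm:annealing} shows that a smooth profile is final once a schedule is in the low-temperature range, but it does not describe the configuration that annealing from the critical temperature brings into that range. The second is whether the critical imbalance is asymptotic to an explicit multiple of $\beta$; our constants are not explicit. The third is the threshold in higher dimension, where the comparison principle is not available.

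\appendix

\section{Proofs}
\label{app:proofs}

We use the rescaled coordinates and the Poisson process of Section~\ref{sec:chain}, and take $k$ large.

\subsection{Proofs for Section~\ref{sec:setting}}

\begin{proof}[Proof of Lemma~\ref{lem:pulls}]
As a function of the logit difference, the two-centroid responsibility is the distribution function of a symmetric variable $Z$. This variable is logistic for Softmax and bounded for Entmax. The logit difference is $g(z-\frac{x+y}2)/\theta$, so
\[
Q_{x,y}(z)=\Prob\Bigl(\frac{x+y}2+\frac{\theta Z}{g}<z\Bigr),
\]
which also covers $\theta=0$. Let $c_Z$ be this random cut point, clipped to $[x,y]$. Then
\[
R=\E_Z\,\frac1m\int_{(x,c_Z]}(z-x)\,dN,\qquad L=\E_Z\,\frac1m\int_{(c_Z,y]}(y-z)\,dN .
\]
For $\rho\equiv1$ both have mean $\Phi_\theta(g)=g^2/8+\frac12\E\min\{\theta|Z|/g,\,g/2\}^2$. Up to a term that is $O(e^{-c/\theta})$ together with its first two derivatives, this is $g^2/8+\theta^2\E Z^2/(2g^2)$. The properties of $\Phi_\theta$ follow.

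The derivatives of $c_Z$ in $y$ and $\theta$ are $O(1+|Z|)$, and $\rho$ varies by $O(1/k)$ on the gap. This gives the first part of (a). At $\theta=0$,
\[
\bar L-\bar R=\int_0^{g/2}t\bigl(\rho(y-t)-\rho(x+t)\bigr)dt=\rho'(x)g^3/24+O(k^{-2}).
\]

For (b), fix $Z$. Each quantity is a sum of at most two integrals against $\Nt$ of a bounded affine function over an interval of bounded length. When the parameters change by $\delta$, the affine functions change by $O(\delta)$ and the endpoints by $O(\delta(1+|Z|))$. Integrate by parts, apply the bound that defines $\mathcal E$, and average over $Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:distortion}]
(a) Expand $\rho$ about the midpoint of an interior gap. By symmetry, the gap contributes $h_j^3/12+O(k^{-2})$ to $k^3D$. The end pieces contribute $h_0^3/24$ and $h_k^3/24$, up to $O(1/k)$. Since $\sum'h_j=k\bar h$,
\[
12k^3D(\mu)=k\bar h^3+{\sum}'(h_j-\bar h)^2(h_j+2\bar h)+O(1/k).
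\]
A minimizer of $D$ has gaps $O(1)$. Indeed, some interior centroid has two adjacent gaps of total length at most $3$. Removing it costs $O(1)$, and inserting it in a gap of large length $G$ gains order $G^3$. Comparing with $\mu^{u^\star}$, for which $h_j=\bar h$, gives $12k^3\min D=k\bar h^3+O(1/k)$, and (a) follows.

(b) In the original coordinates, an interval of length $\ell$ containing $i$ centroids contributes at least $\ell^3/(12(i+1)^2)$ times the minimum of $f$ on it. The points $u(i/M)$ cut $[0,1]$ into $M$ intervals, each containing $(1+o(1))k/M$ centroids. Summing and then letting $M\to\infty$ gives $k^2D(\mu)\ge B(u)-o(1)$.

(c) On $\mathcal E$ the exchange argument in (a) also applies to $J$, so its minimizers have gaps $O(1)$. For every such configuration, integration by parts on each half gap gives $k^3|J/n-D|=O(k\Lambda^2m^{-1/2})=o(k)$. Since $k^3\min D\asymp k$, the claim follows.
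\end{proof}

\subsection{Proofs for Section~\ref{sec:traj}}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
We build the barrier from left to right. Inequality \eqref{eq:barrier} allows us to discard tension at any node. The task is to show that tension can also be gained from the noise.

\emph{Step 1: paths.} A state is a position $x$ together with a tension $p$. Let $y$ be the infimum of the points at which $R(x,\cdot)\ge p$, and let $\bar y$ be defined in the same way from $\bar R$. Clip both to $[x+\gamma(x)/2,\,x+2\gamma(x)]$. The next state is $(y,\,L(x,y)-s)$. Iterating this rule defines a \emph{path}, whose positions we call nodes. Since $R(x,y)$ and $L(x,y)$ use only the points in $(x,y]$, the nodes are stopping times for the right-continuous filtration that reveals $N$ from left to right.

Let $P(x)=\rho(x)\Phi_\theta(\gamma(x))$ be the tension of the profile, and call $v=p-P(x)$ the \emph{surplus}. Suppose that $\mathcal E$ holds and $v=o(1)$. By Lemma~\ref{lem:pulls} the clipping is inactive. The function $R(x,\cdot)$ is nondecreasing with jumps $O(1/m)$, so
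\begin{equation}
R(x,y)=p+O(1/m),\qquad y-\bar y=O(\Lambda^2m^{-1/2}),\qquad
\Phi_\theta(y-x)=\Phi_\theta(\gamma(x))+\frac{v}{\rho(x)}+O(\eta).
\label{eq:step}
\end{equation}
By Lemma~\ref{lem:pulls}(b), replacing $S_{x,y}$ by $S_{x,\bar y}$ in the centered part of $L-R$ costs $O(\Lambda^3m^{-3/4})=o(s)$. The new surplus $v'$ therefore satisfies
\[
v'-v=\int_{(x,y]}S_{x,\bar y}\,d\Nt+\bigl[(\bar L-\bar R)(x,y)-P(y)+P(x)\bigr]+O(s).
\]
Under (H2) the bracket is $O(1/k)=O(\eps^2/\beta)$. Under (H1) we have $P=\rho^{1/3}(\gamma\rho^{1/3})^2/8$, and so $P'=\gamma^2\rho'/24+O(I(u)/k)$. By Lemma~\ref{lem:pulls}(a) and \eqref{eq:step}, the bracket is then $O((I(u)+|v|+\eta)/k)$. Both $s$ and $\eta/k$ are $o(\eps^2)$, so in either case
\begin{equation}
v'-v=\int_{(x,y]}S_{x,\bar y}\,d\Nt+O(c_1\eps^2+|v|/k).
\label{eq:increment}
\end{equation}
Here the constant $c_1>0$ can be made as small as we wish by decreasing $c$, and the implied constant does not depend on it.

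For a path started at $x\in[0,k]$, let $S$ be the function that equals the integrand of \eqref{eq:increment} on each step. It is bounded and predictable, whether or not $\mathcal E$ holds. Hence
\[
M(z)=\eps^{-1}\int_{(x,z]}S\,d\Nt
\]
is a martingale with jumps $O(\eps^2)$ and predictable variation $\eps\int_x^zS^2\rho$. The exponential martingale and Doob's inequality give
\begin{equation}
\E\exp\Bigl(\sup_{x\le z\le x+2/\eps}|M(z)|\Bigr)=O(1).
\label{eq:moment}
\end{equation}

Assume that the initial surplus is at most $2\Lambda^4\eps$ in absolute value. Call the path \emph{typical} if the bounds defining $\mathcal E$ hold to the right of $x$ and the supremum in \eqref{eq:moment} is at most $\Lambda^2$. This has overwhelming probability. Along a typical path each step changes $v$ by $O(\eta)$, so $v=o(1)$ for $O(1/\eps)$ steps and \eqref{eq:increment} applies. The terms $|v|/k$ add up to $O(k^{-\zeta/3}\max|v|)$. This first gives $\max|v|=O(\Lambda^4\eps)$ and then
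\begin{equation}
v(z)=v(x)+\eps M(z)+O(c_1\eps)\qquad\text{at every node }z\le x+2/\eps .
\label{eq:surplus}
\end{equation}
Moreover, by Lemma~\ref{lem:pulls}(b), $M$ varies by $o(1)$ over any bounded distance.

\emph{Step 2: the better of two paths gains tension.} Fix a state $(x,p)$ with $x\in[0,k]$ and $|v|\le\Lambda^4\eps$. Let $\delta$ be a large constant. Run path 1 from $(x,p)$ and path 2 from $(x,p-\delta\eps)$ on the same data. Write $\gamma=\gamma(x)$, $\chi=4/(\rho(x)\gamma)$ and $t_1=\gamma^2/(2\chi\delta)\le1/2$. Set
\[
z_1=x+\frac{t_1}{\eps},\qquad z_2=z_1+\frac{t_1}{20\eps},\qquad
\Gamma=\max\{M^1(z_2),\,M^2(z_2)-\delta\}.
\]
We claim that
\begin{equation}
\E\,\Gamma\ge c_2
\label{eq:gain}
\end{equation}
for a constant $c_2>0$ that is the same for all small $c_1$. Let $W=\delta+M^1-M^2$. Then $\Gamma=M^1(z_2)+(-W(z_2))_+$. Since $M^1$ is centered and $(-W)_+$ is a submartingale, it suffices to show that $W$ reaches $(-\infty,-1]$ before $z_2$ with probability bounded below.

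Let $\mathcal A$ be the event that $|W-\delta|\le\delta/20$ on $[x,z_1]$. By Doob's inequality, $\Prob(\mathcal A)\ge1/2$ if $\delta$ is large. Let $z_*$ be the first point after $z_1$ at which $W\notin(-1,2\delta)$, or $z_2$ if there is none before $z_2$.

Suppose that $\mathcal A$ holds and both paths are typical. Let $Y_j=x^1_j-x_j^2$ be the offset between their $j$-th nodes. As long as $|Y_j|\le\gamma$, equation \eqref{eq:surplus} shows that their surpluses differ by $\eps W(x_j^1)$, up to an error of at most $\eps$. By \eqref{eq:step}, $Y_{j+1}-Y_j$ is this difference times a factor within one percent of $\chi$, plus $o(\eps)$; here we take $\theta_0$ small. There are $(1+o(1))t_1/(\eps\gamma)$ steps before $z_1$, and each adds $\chi\eps\delta$ to the offset, up to ten percent. The offset at $z_1$ thus lies in $[0.4\gamma,0.6\gamma]$. Between $z_1$ and $z_*$ it changes by less than $0.1\gamma$, so it stays in $[0.3\gamma,0.7\gamma]$.

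Two sawtooth functions of period $\gamma$ with such an offset differ by at least $0.3\gamma$ almost everywhere. On each step, $S^1$ and $S^2$ are within $O(\sqrt{\theta_0})+o(1)$ of these functions in $L^2$. If $z_*=z_2$, the predictable variation $\mathcal V$ of $W$ on $[z_1,z_*]$ is therefore at least a constant $c_3>0$.

Fix $\lambda>0$ and apply optional stopping to the exponential martingale of $-\lambda W$ on $[z_1,z_*]$. The jumps of $W$ tend to zero, so the compensator is at least $\lambda^2\mathcal V/4$. Hence
\[
\tfrac12\le\Prob(\mathcal A)\le\E\Bigl[\mathbf 1_{\mathcal A}\exp\bigl(-\lambda(W(z_*)-W(z_1))-\lambda^2\mathcal V/4\bigr)\Bigr].
\]
On $\mathcal A$ the integrand is at most $e^{2\lambda\delta}$. We separate four cases: exit at the bottom, an atypical path, no exit, and exit at the top. This gives
\[
\tfrac12\le e^{2\lambda\delta}\Bigl(\Prob\bigl(W(z_*)\le-1\bigr)+o(1)+e^{-\lambda^2c_3/4}\Bigr)+e^{-\lambda\delta/2}.
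\]
For a large constant $\lambda$ we obtain $\Prob(W(z_*)\le-1)\ge e^{-2\lambda\delta}/4$, which proves \eqref{eq:gain}. We now fix $c_1$ so small that the error in \eqref{eq:surplus} is at most $c_2\eps/5$.

\emph{Step 3: steering.} Call $\tau(\nu_j)-j$ the \emph{lead} of the $j$-th node. Put $d_0=d+H/2$ and $V=\Lambda^3$. Start at $\nu_1=U(1+d_0)$ with zero surplus, and add blocks of nodes until a node exceeds $k$. Each block is built as follows.
\begin{enumerate}
\item If the current lead is at most $d_0$, call the block \emph{low} and replace $v$ by $\min\{v,V\eps\}$. Otherwise call it \emph{high} and replace $v$ by $\min\{v,-V\eps\}$. Abandon the construction if now $|v|>\Lambda^4\eps$.
\item Run the two paths of Step 2, select one that attains $\Gamma$, and follow it to its first node beyond $z_2$.
\end{enumerate}
The selection uses only the data up to $z_2$, so each block ends at a stopping time. By the strong Markov property, \eqref{eq:moment} and \eqref{eq:gain} hold for each block conditionally on the past. For a small constant $\lambda_0>0$, the conditional mean of $e^{-\lambda_0(\Gamma-c_2/2)}$ is then at most one. There are at most $k$ blocks. With overwhelming probability, therefore, $\mathcal E$ holds, all paths are typical, and the values of $\Gamma$ in any $i$ consecutive blocks add up to at least $c_2i/2-\Lambda^2$.

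On this event, \eqref{eq:surplus} shows that the second part of a block increases $v/\eps$ by at least $\Gamma-c_2/4$, and that $v/\eps$ varies by $O(\Lambda^2)$ during it. Counting from the last block in which the first part changed $v$, or from the start, we find $|v|/\eps\le V+O(\Lambda^2)$ at all times. In particular, the construction is never abandoned. The same count gives $v/\eps\le-V/2$ during every high block, and $v/\eps\ge V/2$ after the first $O(V)$ blocks of any run of consecutive low blocks.

One step changes the lead by $(y-x)/\gamma(x)-1+O(1/k)$. By \eqref{eq:step} this is $O(V\eps)$, and it has the sign of $v$ when $|v|\ge\eps$. So the lead changes by $O(V)$ per block, decreases in high blocks, and increases in a run of low blocks after the first $O(V)$ of them. It thus stays within $O(V^2)=o(H)$ of $d_0$. This proves $U(j+d)\le\nu_j\le U(j+d+H)$. Since $U(k+1)>k$, it also gives $j_*\le k$.

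\emph{Step 4: the barrier inequality.} Let $1<j<j_*$, and let $b\ge0$ be the total tension discarded at $\nu_j$. By \eqref{eq:step},
\[
R(\nu_j,\nu_{j+1})-L(\nu_{j-1},\nu_j)=-s-b+O(1/m)
\]
at temperature $\theta$. By Lemma~\ref{lem:pulls}, the two gaps adjacent to $\nu_j$ then differ by $O(b+\eta)$. Now replace $\theta$ by $\theta'$. By Lemma~\ref{lem:pulls}(a) and the Lipschitz property of $\partial_\theta\Phi_\theta$, the mean part of the left side changes by $O(m^{-2/5}(b+\eta))=o(b+s)$. By Lemma~\ref{lem:pulls}(b), the centered part changes by $O(\Lambda^2m^{-7/10})=o(s)$. This proves \eqref{eq:barrier} for $j>1$. For $j=1<j_*$, the left pull is at least of order $H^2$ on $\mathcal E$, while the right pull is $O(1)$.
\end{proof}

To apply the barriers at positive temperature we must keep the gaps of the iterates under control. Write $e_j=\mu_j-U(j)$ and $\kappa=1/(100K)$. Call $\mu$ \emph{regular} if $|e_1|,|e_k|\le\kappa$ and $|e_{j+1}-e_j|\le4\kappa$ for all $j$. Its gaps then lie in $[0.9/K,2K]$. Call $\theta$ \emph{admissible} if $\theta\le c$ for Entmax, or $\theta\le c/\Lambda$ for Softmax, with $c$ a small constant.

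Let $\mu$ be regular and $\theta$ admissible. For an observation between two consecutive centroids, every other logit is at least $1/(4K^2\theta)$ below the largest. The responsibilities therefore agree with the two-centroid responsibilities $Q$, exactly for Entmax and up to $k^{-10}$ for Softmax. With the same accuracy, observations beyond an extreme centroid, or within a quarter of a gap of a centroid, are assigned wholly to it. These errors contribute $o(s)$ to the normalized sums below, and we omit them.

On $\mathcal E$, the cut-point representation in the proof of Lemma~\ref{lem:pulls} shows that an interior cluster has mass $m[\rho(\mu_j)(g_{j-1}+g_j)/2+O(\eta)]$. We divide the difference of its two pulls by this quantity over $m$, and use that $U$ has second differences $O(1/k)$. This gives
\begin{equation}
T_{\sigma,j}(\mu)-\mu_j=a_j(e_{j+1}-2e_j+e_{j-1})+O(\eta),\qquad \tfrac18\le a_j\le\tfrac14,\qquad 1<j<k.
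\label{eq:heat}
\end{equation}
At the left end, $T_{\sigma,1}(\mu)=(\mu_1+\mu_2)/4+O(\theta^2+\eta)$ and $U(2)=3U(1)+O(1/k)$. Hence
\begin{equation}
T_{\sigma,1}(\mu)-U(1)=(e_1+e_2)/4+O(\theta^2+\eta),
\label{eq:end}
\end{equation}
and symmetrically at the right end. In particular, $|T_{\sigma,j}(\mu)-\mu_j|\le g_j/4$ for $j<k$.

\begin{lemma}[No crossing]
\label{lem:comparison}
Assume $\mathcal E$. Let $\nu$ be a barrier at temperature $\theta$, and let $\mu_j\le\nu_j$ for $j\le j_*$. Suppose that $\theta=0$, or that $\theta$ is admissible and $\mu$ is regular. Then the same inequalities hold after one step of \eqref{eq:iteration}.
\end{lemma}

\begin{proof}
It suffices to show $T_{\sigma,j}(\mu)\le\nu_j$. This is clear for $j=j_*$ and for a centroid without mass. It is also clear if $\theta=0$ and $\nu_j\ge\mu_j+g_j/2$, or if $\theta>0$ and $\nu_j\ge\mu_j+g_j/4$. In the remaining cases $r_j(\cdot\,;\mu)=1$ on $[\mu_j,\nu_j]$.

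For $x\le z\le y$, the responsibility $Q_{x,y}(z)$ is nonincreasing in both $x$ and $y$. Let $r_j(\cdot\,;\nu)$ denote the two-centroid responsibilities of the barrier. It follows that $r_j(z;\mu)\le r_j(z;\nu)$ for $z>\nu_j$, and $r_j(z;\mu)\ge r_j(z;\nu)$ for $z<\nu_j$. Hence
\[
\frac1m\int_{[0,k]}r_j(z;\mu)(z-\nu_j)\,dN\le R(\nu_j,\nu_{j+1})-L(\nu_{j-1},\nu_j)+o(s)<0 .
\]
Here we used that points of $N$ beyond $k$ can only increase the right pull. Thus $T_{\sigma,j}(\mu)<\nu_j$.
\end{proof}

\begin{lemma}[Bounded displacement preserves regularity]
\label{lem:regular}
Assume $\mathcal E$, and let $A\ge1$ satisfy $A\eta\to0$. Consider a run of \eqref{eq:iteration} at admissible temperatures with $\|e^{(0)}\|_\infty\le\kappa/2$. If $\|e^{(t')}\|_\infty\le A$ for all $t'\le t$, then $\mu^{(t)}$ is regular.
\end{lemma}

\begin{proof}
We use the maximum principle with doubled variables. Let $\ell=\lceil4A/\kappa\rceil=o(k)$, and let $\omega(i)=\kappa(i-i^2/(4\ell))$ for $0\le i\le\ell$. Then $\frac34\kappa i\le\omega(i)\le\kappa i$, the second difference of $\omega$ is $-\kappa/(2\ell)$, and $\eta=o(1/\ell)$. We show by induction on time that
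\[
\text{(i)}\ \ |e_j|,\,|e_{k+1-j}|\le\omega(j)\quad(1\le j\le\ell),\qquad
\text{(ii)}\ \ |e_i-e_j|\le4\omega(i-j)\quad(0\le i-j\le\ell).
\]
These bounds hold initially and imply regularity. Let $e^+$ be the next iterate, with $\|e^+\|_\infty\le A$.

For $j=1$, (i) follows from \eqref{eq:end} and $(\omega(1)+\omega(2))/4\le\frac34\omega(1)$. For $1<j<\ell$, equation \eqref{eq:heat} gives
\[
|e_j^+|\le\omega(j)+\lambda_j\bigl(-a_j\kappa/(2\ell)+O(\eta)\bigr)\le\omega(j).
\]
For $j=\ell$ we use $A\le\omega(\ell)$. The right end is symmetric. It follows that $|e^+_j|\le\kappa j$ for all $j$.

In (ii), the case $i-j=\ell$ follows from $2A\le4\omega(\ell)$. If $j=1<i$, then $|e^+_i-e^+_1|\le\kappa(i+1)\le4\omega(i-1)$, and the case $i=k$ is symmetric. For the other pairs with $i>j$, put $b_i=\lambda_ia_i\le1/4$. By \eqref{eq:heat},
\begin{align*}
e_i^+-e_j^+={}&(1-2b_i-2b_j)(e_i-e_j)+b_i\bigl[(e_{i+1}-e_j)+(e_{i-1}-e_j)\bigr]\\
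&+b_j\bigl[(e_i-e_{j+1})+(e_i-e_{j-1})\bigr]+O\bigl((b_i+b_j)\eta\bigr).
\end{align*}
All coefficients are nonnegative. The absolute value is therefore at most
\[
4\omega(i-j)+(b_i+b_j)\bigl(-2\kappa/\ell+O(\eta)\bigr)\le4\omega(i-j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lloyd}]
Apply Proposition~\ref{prop:barrier} under (H1) to all $d\in\{1,\dots,k\}$ at once. Given $\mu^{(0)}$, choose the smallest such $d$ with $\mu_j^{(0)}\le U(j+d)$ for all $j$. Then $d=O(1+\|e^{(0)}\|_\infty)$. By Lemma~\ref{lem:comparison}, $\mu_j^{(t)}\le U(j+d+H)$ for all $t$ and all $j\le j_*$. For $j>j_*$ the same holds because the right side exceeds $k$. Thus $e_j^{(t)}\le O(d+H)$. Reflecting the interval gives the lower bound, and dividing by $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
Equally spaced centroids correspond to $u(t)=t$, for which $12B(u)=1$. By the Glivenko--Cantelli theorem, the other two initializations approach in probability the profile given by the quantile function of $f$. For this profile $12B(u)=\int_0^1f(x)^{-1}dx$. Both profiles satisfy the hypothesis of Theorem~\ref{thm:lloyd} when $c$ is small, and Lemma~\ref{lem:distortion}(b) gives the bounds. Either profile equals $u^\star$ only if $f$ is constant.
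\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:annealing}]
Apply Proposition~\ref{prop:barrier} under (H2), and its reflection, to all $d\le k$ and all $\theta\in m^{-2/5}\mathbb Z\cap[0,\theta_0]$. Divide the run into phases on which $\lfloor\theta_tm^{2/5}\rfloor$ is constant, where $\theta_t=k^2\sigma_t^2$ is the temperature of step $t$. There are at most $m^{2/5}+1$ phases. In phase $i=0,1,\dots$ use the barriers for the corresponding grid temperature, with shift $d=1+iH$.

We claim that the iterates are regular, and that those produced in phase $i$ satisfy
\[
U\bigl(j-1-(i+1)H\bigr)\le\mu_j\le U\bigl(j+1+(i+1)H\bigr).
\]
These inequalities imply $\|e\|_\infty\le A$ with $A=O(m^{2/5}H)$, and $A\eta\to0$ because $m\le k^{3/2}$. The claim follows by induction on $t$. Lemma~\ref{lem:comparison} keeps the next iterate between the current barriers, and Lemma~\ref{lem:regular} then shows that it is regular. At a change of phase, the displayed inequalities place the iterate between the new barriers. Finally, $A/k=O(k^{-2/5}\Lambda^7)\le k^{-1/3}$. The statement about the excess is Lemma~\ref{lem:distortion}(b).
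\end{proof}

\subsection{Proofs for Section~\ref{sec:fixed}}

Here $\theta=0$. Define the noise of a gap by
\[
\xi(x,y)=\rho(y)^{-1/3}\int_{(x,y]}S_{x,y}\,d\Nt .
\]
A chain with arbitrary gaps could collect noise of order $km^{-1/2}$. The next lemma shows that a chain bent only by its own noise collects much less.

\begin{lemma}[Noise collected by a balanced chain]
\label{lem:chaining}
Fix a compact range of gaps in $(0,\infty)$ and a constant $C_0$. There is $C$ such that the following holds with overwhelming probability. Let $x_0<\dots<x_{k'}$, with $k'\le k$, be any points of $[0,k]$ with gaps in that range. Put $h_j=\Psi(x_{j+1})-\Psi(x_j)$ and $\xi_j=\xi(x_j,x_{j+1})$. If
\begin{equation}
|h_{j'}-h_j|\le C_0\Bigl(\Bigl|\sum_{j\le i<j'}\xi_i\Bigr|+(j'-j)\eps^2+\eta\Bigr)\qquad(0\le j<j'<k'),
\label{eq:bent}
\end{equation}
then $|\sum_{j<k'}\xi_j|\le Ck\eps^2$.
\end{lemma}

\begin{proof}
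Let $l$ range over the powers of two up to $1/\eps$, and let $l_*$ be the largest. Then
\begin{equation}
\eps^2\le(lm)^{-1/2},\qquad (l_*m)^{-1/2}\le2\eps^2,\qquad k/l\ge k^{\zeta/3}.
\label{eq:dyadic}
\end{equation}
Cut the indices $0,\dots,k'-1$ into consecutive blocks of length $l$, the last possibly incomplete. Let $\Sigma_l$ be the sum over these blocks of $|\sum_{j\in\text{block}}\xi_j|$. Let $A$ be the smallest positive integer such that
\[
\Sigma_l\le Ak(lm)^{-1/2}\qquad\text{for all }l .
\]
By \eqref{eq:dyadic} it suffices to prove $A=O(1)$. Lemma~\ref{lem:pulls}(b) gives the crude bound $A=O(\Lambda^2\sqrt{l_*})$ on $\mathcal E$. Set $\delta_l=l(A\sqrt{l/m}+\eta)$. The crude bound shows that $\delta_l/l=o(1)$.

\emph{Step 1: approximations.} Write each index interval $[j,j+l)$ as the union of its maximal dyadic blocks. A given block of length $l'$ occurs for at most $l'$ values of $j$, because the interval must end inside its sibling. Summing \eqref{eq:bent} over $j$ therefore gives
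\[
\sum_j|h_{j+l}-h_j|\le C_0\Bigl(\sum_{l'\le l}l'\Sigma_{l'}+kl\eps^2+k\eta\Bigr)=O(k\delta_l/l).
\]
With $\psi_j=\Psi(x_j)$, it follows that
\begin{equation}
\sum_i|\psi_{(i+1)l}-2\psi_{il}+\psi_{(i-1)l}|=O(k\delta_l/l).
\label{eq:second}
\end{equation}
Round the values $\psi_0,\psi_l,\psi_{2l},\dots$ to $\delta_l\mathbb Z$ and interpolate linearly on the complete blocks. Call the result $\psi^{(l)}$. Since $\delta_l/l=o(1)$, the points $\Psi^{-1}(\psi_j^{(l)})$ have gaps in a fixed compact range. Let $\xi_j^{(l)}$ be the noises of these gaps, and put $\xi_j^{(l)}=0$ on the incomplete block. By \eqref{eq:second},
\begin{equation}
\sum_j|\psi_j^{(l)}-\psi_j^{(2l)}|=O(k\delta_{2l}),
\label{eq:distance}
\end{equation}
where the sum runs over the indices at which both terms are defined.

\emph{Step 2: counting.} By \eqref{eq:second}, the second differences of the rounded values, divided by $\delta_l$, form an integer vector with at most $k/l$ entries and $\ell^1$ norm $O(k/l)$. There are $e^{O(k/l)}$ such vectors. The first two rounded values, $k'$ and $A$ have polynomially many possible values, which \eqref{eq:dyadic} absorbs. So $\psi^{(l)}$ belongs to a deterministic family of size $e^{O(k/l)}$. The same is true of the pair $(\psi^{(l)},\psi^{(2l)})$ together with $A$ and any choice of signs $\varsigma_j$ that are constant on the blocks of length $l$.

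\emph{Step 3: concentration.} For a bounded deterministic function $\varphi$, Bernstein's inequality gives
\[
\Bigl|\int\varphi\,d\Nt\Bigr|=O\Bigl(\sqrt{t\|\varphi\|_2^2/m}+t\|\varphi\|_\infty/m\Bigr)
\]
with probability at least $1-2e^{-t}$. We take $t$ to be a large multiple of $k/l$ and use a union bound over the families of Step 2.

The sum $\sum_j\varsigma_j\xi_j^{(l)}$ has this form with $\|\varphi\|_\infty=O(1)$ and $\|\varphi\|_2^2=O(k)$. The integrand of $\xi(x,y)$ is Lipschitz in $(x,y)$ for the $L^1$ norm. By \eqref{eq:distance}, the sum $\sum_j\varsigma_j(\xi_j^{(l)}-\xi_j^{(2l)})$ thus has this form with $\|\varphi\|_\infty=O(1)$ and $\|\varphi\|_2^2=O(k\delta_{2l}+l)$. The term $l$ accounts for the incomplete block. With overwhelming probability, simultaneously for all chains and signs,
\begin{align*}
\Bigl|\sum_j\varsigma_j\xi_j^{(l)}\Bigr|&=O\bigl(k(lm)^{-1/2}\bigr),\\
\Bigl|\sum_j\varsigma_j\bigl(\xi_j^{(l)}-\xi_j^{(2l)}\bigr)\Bigr|&=O\Bigl(k\sqrt A\,l^{1/4}m^{-3/4}+k\sqrt{\eta/m}+\sqrt{k/m}+k/m\Bigr).
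\end{align*}
Sum the second bound over $l<l_*$. The first term is geometric and gives $O(\sqrt A\,k\eps^2)$. By \eqref{eq:scales} the other terms give $o(k\eps^2)$. At the finest level, Lemma~\ref{lem:pulls}(b) gives
\[
\sum_j|\xi_j-\xi_j^{(1)}|=O\bigl(k\Lambda^2\sqrt{\delta_1/m}\bigr)=o(\sqrt A\,k\eps^2).
\]

\emph{Step 4: closing the bound.} Fix $l$ and choose signs, constant on the blocks of length $l$, with $\Sigma_l=\sum_j\varsigma_j\xi_j$. They are also constant on all smaller dyadic blocks. Telescoping through the levels $1,2,\dots,l$ yields
\[
\Sigma_l=O\bigl(k(lm)^{-1/2}+\sqrt A\,k\eps^2\bigr)=O\bigl(\sqrt A\,k(lm)^{-1/2}\bigr),
\]
with constants independent of $A$. By minimality, $A\le1+O(\sqrt A)$, and hence $A=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depinning}]
Assume $\mathcal E$, and let $\mu$ be a fixed point. The two pulls on each centroid balance; this includes a centroid with an empty cluster. A pull that comes from a gap of any length $g$, including an end gap, lies between $cg^2-o(1)$ and $Cg^2+o(1)$. Adjacent gaps therefore satisfy $g_{j\pm1}\le Cg_j+o(1)$. The gaps have weighted mean one, so some interior gap $g_{j_0}$ lies in a fixed compact range $\mathcal G_0\subset(0,\infty)$.

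Fix a larger compact range $\mathcal G_1$, to be specified below. Consider the maximal run of interior gaps in $\mathcal G_1$ that contains $g_{j_0}$. On this run let $w_j=\rho(\mu_j)^{-1/3}R(\mu_j,\mu_{j+1})$. Lemma~\ref{lem:pulls} gives $R(\mu_j,\mu_{j+1})=\rho(\mu_j)g_j^2/8+O(\eta)$, so
\begin{equation}
w_j=h_j^2/8+O(\eta).
\label{eq:invariant}
\end{equation}
The balance at $\mu_{j+1}$ gives $w_{j+1}=\rho(\mu_{j+1})^{-1/3}L(\mu_j,\mu_{j+1})+O(1/m)$. Therefore, with $\rho$ and $\rho'$ evaluated at $\mu_j$,
\begin{equation}
w_{j+1}-w_j=\xi(\mu_j,\mu_{j+1})+\rho^{-1/3}\Bigl(\frac{\rho'g_j^3}{24}-\frac{\rho'g_j}{3\rho}\cdot\frac{\rho g_j^2}{8}\Bigr)+O\Bigl(\frac\eta k+\frac1m\Bigr)
=\xi(\mu_j,\mu_{j+1})+o(\eps^2).
\label{eq:conservation}
\end{equation}
Equations \eqref{eq:invariant} and \eqref{eq:conservation} imply \eqref{eq:bent} on every part of the run. Applying Lemma~\ref{lem:chaining} to each part, and using $\eta\le\beta$, we get $h_j=h_{j_0}+O(\beta)$ on the whole run.

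If $\beta$ is small enough in terms of $\mathcal G_1$, then $h_j/h_{j_0}\in[\frac12,2]$ on the run. The gaps of the run, and those adjacent to it, then lie in a compact range that depends only on $\mathcal G_0$ and $f$. We take $\mathcal G_1$ to be that range. By maximality the run contains all interior gaps. The balance at $\mu_1$ and $\mu_k$ gives $h_0=h_1+O(\eta)$ and $h_k=h_{k-1}+O(\eta)$. Since $\sum'h_j=k\bar h$, we conclude that $h_j=\bar h+O(\beta)$ for all $j$.

Summing gives $\Psi(\mu_j)=(j-\frac12)\bar h+O(k\beta)$, which is the first claim in rescaled coordinates. The second follows from Lemma~\ref{lem:distortion}(a), because $k\beta\ge k^{2\zeta/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The upper bound is Theorem~\ref{thm:depinning}. For the lower bound, let $b=c_0\min\{1,\beta\}$ with $c_0\le1/2$, and define $u$ by
\[
\int_0^{u(t)}f^{1/3}=\bar h\,\bigl(t+bt(1-t)\bigr).
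\]
Then $u\in\mathcal U_K$ for some $K$ depending only on $f$, and $I(u)\le4b$. For small $c_0$, Theorem~\ref{thm:lloyd} applies. Lloyd's algorithm started at $\mu^u$ therefore ends at a fixed point $\mu$ with $\|e\|_\infty\le\Lambda^8$, and $\mu$ is regular by Lemma~\ref{lem:regular}. For $j=\lfloor k/2\rfloor$,
\[
\tfrac12(h_0-\bar h)+\sum_{1\le i<j}(h_i-\bar h)=\Psi(\mu_j)-(j-\tfrac12)\bar h=\tfrac14\bar h\,bk+O(\Lambda^8).
\]
Since $bk$ is at least a positive power of $k$, the Cauchy--Schwarz inequality gives $k^{-1}\sum'(h_i-\bar h)^2=\Omega(b^2)$. Lemma~\ref{lem:distortion}(a) now gives $\Exc(\mu)=\Omega(b^2)$. The equivalence follows from the two bounds.

If $n/k^{5/2}\to0$, every fixed profile eventually satisfies the hypothesis of Theorem~\ref{thm:lloyd}. Since $B(u)$ is unbounded over the profiles, Lemma~\ref{lem:distortion}(b) gives $\Exc_{\max}\to\infty$ in probability.
\end{proof}

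\end{document}
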